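# Weak semi-greedy systems and rank-one perturbations of almost greedy bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite or infinite biorthogonal systems with dense span and bounded coefficient functionals. Suppose that, for every vector and every $n$, some weak thresholding set of size $n$ and weakness parameter $\tau$ supports an approximant which is optimal up to a factor $K$. In a Banach space, we show that a rank-one perturbation turns the system into an almost greedy basis whose constant depends only on $K$ and $\tau$. It is a basis of the whole space if the system is total, and of a hyperplane otherwise. No dimension, basis constant or cotype enters the estimate, and the perturbation cannot be omitted even in Euclidean spaces. We deduce a characterization of semi-greedy systems in Banach spaces and a bound for the almost greedy constant which is linear in the basis constant. We also prove that in a $p$-Banach space, $0<p\le1$, every such system is semi-greedy with a constant depending only on $K$, $\tau$ and $p$.

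*Keywords:* Greedy approximation; Weak thresholding; Semi-greedy system; Almost greedy basis

**Contents**

1. Introduction
2. Weak semi-greedy systems
3. Approximation on prescribed sets
4. Linear functionals
5. Rank-one perturbations
6. The almost greedy constant

## 1. Introduction

Let $(e_i)$ be a finite or infinite sequence with dense span in a Banach space $X$, and suppose that it has a bounded sequence of biorthogonal functionals $(e_i^*)$. We write $x_i:=e_i^*(x)$. For a finite set $A$, let $V_A:=\operatorname{span}\{e_i:i\in A\}$, $P_Ax:=\sum_{i\in A}x_ie_i$ and $d(x,A):=\operatorname{dist}(x,V_A)$. Given $0<\tau\le1$, the set $A$ is *$\tau$-greedy* for $x$ if
$$|x_i|\ge\tau|x_j|\qquad(i\in A,\ j\notin A).$$
A $1$-greedy set is called *greedy*. The thresholding greedy algorithm [11] approximates $x$ by $P_Ax$ with $A$ greedy. Its Chebyshev variant [8] uses a nearest point of $V_A$ instead. Their errors are compared with
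$$\sigma_n(x):=\inf_{|B|\le n}d(x,B)\qquad\text{and}\qquad\tilde\sigma_n(x):=\inf_{|B|\le n}\|x-P_Bx\|.$$
The system is *almost greedy* [9] with constant $C$ if $\|x-P_Ax\|\le C\tilde\sigma_{|A|}(x)$ for all $x$ and all greedy sets $A$ of $x$. It is *semi-greedy* [8] with constant $C$ if $d(x,A)\le C\sigma_{|A|}(x)$ for all such $x$ and $A$.

Dilworth, Kalton and Kutzarova [8] proved that almost greedy bases are semi-greedy, and obtained the converse for Schauder bases of spaces with finite cotype. Dilworth, Kutzarova, Schlumprecht and Wojtaszczyk [10] weakened the hypothesis. They called a system *branch semi-greedy* if the semi-greedy inequality holds, with a constant $K$, along the $\tau$-greedy sets chosen by one selection rule. By [10, Theorem 7.7], a finite branch semi-greedy system is almost greedy with a constant that depends on $K$, $\tau$, the basis constant $\beta$, and the cotype exponent and cotype constant of $X$. They were unable to deduce semi-greediness without such additional data.

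Berná [5] removed the cotype assumption from the theorem of [8]. The strongest earlier results that we know of are due to Berasategui and Lassalle [4]. They introduced *weak semi-greedy* systems, for which only one good $\tau$-greedy set of each size is required, and proved that a weak semi-greedy Markushevich basis of an infinite-dimensional Banach space is almost greedy. They also removed the cotype from the finite-dimensional result of [10], and gave a semi-greedy system which is neither total nor almost greedy. Their bounds for these bases involve a further parameter: a separation constant of the system or, in finite dimensions, the basis constant. In quasi-Banach spaces, semi-greedy Schauder bases are almost greedy [7], but Berná [6] has recently shown that semi-greedy Markushevich bases need not be.

We determine what follows from $K$ and $\tau$ alone. Our main result is Theorem 5.2. For a weak semi-greedy system in a Banach space, it provides $u\in X$ and $f\in X^*$ such that
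$$\big(e_i-f(e_i)u\big)\ \text{ is almost greedy with constant }C(K,\tau).$$
The new vectors form a basis of $X$ if $(e_i)$ is total, and of a hyperplane otherwise. Infinite systems which are not total were already analysed in [4, Section 4]. We regard that case, and the idea of subtracting multiples of a single vector, as belonging to [4]; see also [3, Proposition 1.3] for spreading systems. The new content is the uniform statement for finite systems and for Markushevich bases. There the coefficient functionals have no common kernel to supply $u$, and for a finite system there is no limit of the $e_i$ to use in its place.

Sections 2 and 3 do not use convexity. In Theorem 3.4 we show that a weak semi-greedy system in a $p$-Banach space is semi-greedy with constant $C(K,\tau,p)$. This removes all the additional hypotheses from the implication left open in [10]. It cannot be obtained by bounding the almost greedy constant, in view of [6] and Example 6.3 below.

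From Section 4 on, $X$ is a Banach space. There we prove that the functionals on $X$ which have too many large coefficients are accounted for by a single direction. Section 5 contains the main theorem and a characterization of semi-greedy systems (Theorem 5.4). Their norms are exactly those equivalent to
$$\|x\|_0+|f_0(x)|,$$
where the system is almost greedy for $\|\cdot\|_0$ and $f_0$ is a linear functional satisfying a condition of democratic type. In Section 6 we compute the almost greedy constant of $(e_i)$ itself, up to factors depending on $K$ and $\tau$. In particular it is at most $C(K,\tau)\beta$, and the linear dependence on $\beta$ is optimal.

## 2. Weak semi-greedy systems

Scalars are real or complex. Let $0<p\le1$ and let $X$ be a $p$-Banach space, so that $\|x+y\|^p\le\|x\|^p+\|y\|^p$. The index set is $I=\{1,\dots,N\}$ with $N\ge2$, or $I=\mathbb N$, in which case $N:=\infty$. A *system* is a family $(e_i)_{i\in I}$ whose span $V$ is dense in $X$ and which has biorthogonal functionals with $\sup_i\|e_i^*\|<\infty$. It is *total*, or a *Markushevich basis*, if only the zero vector has all coefficients equal to zero. Finite systems are total.

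The notation of the introduction remains in force. If $N=\infty$ then $x_i\to0$ for each $x\in X$, so greedy sets of every size exist. Let $a_1(x)\ge a_2(x)\ge\cdots$ be the decreasing rearrangement of $(|x_i|)$. Put $\|x\|_\infty:=a_1(x)$ and $\mathbf 1_A:=\sum_{i\in A}e_i$. A vector of $V$ *has $n$ terms* if at most $n$ of its coefficients are nonzero. The distance $d(x,A)$ is attained, and $d(\cdot,A)^p$ is subadditive.

**Definition 2.1** ([4]). Let $0<\tau\le1$ and $K\ge1$. A system is *weak semi-greedy*, or $WSG(\tau)$, with constant $K$ if for each $x\in X$ and each integer $1\le n\le N$ there is a $\tau$-greedy set $A$ for $x$ such that $|A|=n$ and
$$d(x,A)\le K\sigma_n(x).$$

The first $n$ indices selected by a branch greedy algorithm form a $\tau$-greedy set. Hence the branch semi-greedy systems of [10] are $WSG(\tau)$ with the same constant.

Unless stated otherwise, $(e_i)$ is from now on $WSG(\tau)$ with constant $K$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $K$, $\tau$ and $p$. We write $a\approx b$ if $a\lesssim b\lesssim a$.

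For $n\ge1$ put
$$\psi(n):=\inf\{\|x\|:a_{n'}(x)\ge1\},\qquad n':=\min(n,\lfloor N/2\rfloor).$$
Apart from the cutoff at $N/2$, this is the quantity underlying the squeeze symmetry parameters of [1]. The function $\psi$ is nondecreasing, $\psi(1)=1/\sup_i\|e_i^*\|>0$, and
$$a_n(x)\psi(n)\le\|x\|\qquad(x\in X,\ n\le N).\tag{1}$$

We shall use the following observation. If $a_n(x)\ge s$ and $A$ is $\tau$-greedy for $x$ with $|A|=n$, then
$$|x_i|\ge\tau s\qquad(i\in A).\tag{2}$$
Indeed, either all coefficients on $A$ have modulus at least $s$, or some coefficient outside $A$ does.

The next lemma records the device, used in [4,5,8,10], of forcing the algorithm to select a given set.

**Lemma 2.2.** *Let $D$ be finite and nonempty, let $s>0$, and suppose that $|x_i|\le s$ for $i\notin D$. If $|B|\le|D|$, then*
$$d(x,D)\le K\,d\Big(x-P_Dx+\frac{2s}{\tau}\mathbf 1_D,\ B\Big).$$

**Proof.** Put $z:=x-P_Dx+(2s/\tau)\mathbf 1_D$. By (2), $D$ is the only $\tau$-greedy set for $z$ of size $|D|$. So $d(x,D)=d(z,D)\le K\sigma_{|D|}(z)\le Kd(z,B)$. $\square$

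## 3. Approximation on prescribed sets

Without a basis constant we cannot bound the norm of a vector with small coefficients. We bound its distance to $V_D$ instead, for every sufficiently large set $D$. The first step is to find one set that works.

**Lemma 3.1.** *Let $1\le n\le N/2$. There is $r\in V$, with support $S$, such that*
$$|S|\le2n,\qquad a_n(r)\ge1,\qquad\|r\|\lesssim\psi(n).$$
*Moreover, if $y\in V$ has $n$ terms, vanishes on $S$ and satisfies $\|y\|_\infty\le1$, then $d(y,A)\lesssim\psi(n)$ for some $A\subset S$ with $|A|=n$.*

**Proof.** Choose $x$ with $a_n(x)\ge1$ and $\|x\|\le2\psi(n)$. Let $D$ be a set of size $n$ disjoint from some greedy set of $x$ of size $n$. Choose $v\in V_D$ with $|v_i|=\tau/2$ and $|v_i-x_i|\ge\tau/2$ for $i\in D$, and put $z:=x-P_Dx+v$. Then $a_n(z)\ge1$ and $\sigma_n(z)\le d(z,D)\le\|x\|$.

By Definition 2.1 and (2), there are a set $E$ of size $n$, disjoint from $D$, and $w\in V_E$ with $\|z-w\|\le K\|x\|$. The vector
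$$r:=\frac2\tau(v-P_Dx-w)=\frac2\tau\big((z-w)-x\big)$$
lies in $V_{D\cup E}$. It satisfies $|r_i|\ge1$ on $D$ and $\|r\|\lesssim\psi(n)$.

For the last assertion, apply Definition 2.1 to $z':=r+(\tau/2)y$. We have $a_n(z')\ge1$ and $\sigma_n(z')\le\|r\|$. The resulting set $A$ is contained in $S$ by (2), and $d(z',A)\le K\|r\|$. Hence $d(y,A)\lesssim\|r\|$. $\square$

**Proposition 3.2.** *Let $D$ be finite and nonempty. If $y\in V$ has $2|D|$ terms, then*
$$d(y,D)\lesssim\psi(|D|)\|y\|_\infty.$$

**Proof.** Assume that $\|y\|_\infty\le1$, and put $m:=|D|$.

Suppose first that $m\ge3$. Let $n:=\lfloor m/3\rfloor$, so that $3n\le m\le5n$, and let $S$ be given by Lemma 3.1. Splitting $\mathbf 1_{D\setminus S}$ into five vectors with $n$ terms gives $d(\mathbf 1_D,S)\lesssim\psi(n)$. If $y$ has $n$ terms, then $B:=S\cup\operatorname{supp}y$ has at most $m$ elements. Lemma 2.2 with $s=1$ yields
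$$d(y,D)\le K\,d\Big(y-P_Dy+\frac2\tau\mathbf 1_D,\ B\Big)\le\frac{2K}{\tau}d(\mathbf 1_D,S)\lesssim\psi(m).$$
A vector with $2m$ terms is a sum of ten such vectors.

For $m\le2$ it suffices to prove that $d_{kl}:=d(e_k,\{l\})\lesssim\psi(1)$ for all $k\ne l$. Lemma 2.2, with $x=e_k$, $D=\{l\}$ and $B=\{k\}$, gives
$$d_{kl}\le\frac{2K}{\tau}d_{lk}.\tag{3}$$
If $\|e_k-ce_l\|=d_{kl}$, then $|c|\psi(1)\le d_{kl}$ by (1). Thus, for every index $j$,
$$d_{kj}^p\le d_{kl}^p+\big(d_{kl}\,d_{lj}/\psi(1)\big)^p.\tag{4}$$
Take $r$ and $S$ from Lemma 3.1 with $n=1$. Each $k\notin S$ satisfies $d_{kl}\lesssim\psi(1)$ for some $l\in S$. If $S=\{i,j\}$ has two elements and $|r_i|\ge1$, then $d_{ij}\le\|r\|\lesssim\psi(1)$. Any two indices are therefore joined by a chain of at most three pairs satisfying the required estimate in one order or the other. Now apply (3) and (4). $\square$

**Proposition 3.3.** *If $G$ is a greedy set of $x\in X$ and $D$ is a finite set with $|D|\ge|G|$, then $d(P_Gx,D)\lesssim\|x\|$.*

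**Proof.** We may assume that $|D|=|G|=n\ge1$. Let $s>a_n(x)$ and put
$$y:=\frac{2s}{\tau}\mathbf 1_{D\setminus G}-P_{D\setminus G}x.$$
Then $y$ has $n$ terms and $\|y\|_\infty\le3s/\tau$. Apply Lemma 2.2 to $x-P_Gx$ with $B=G$, and then Proposition 3.2. We obtain
$$d(x-P_Gx,D)\le K\,d(x+y,G)\lesssim\|x\|+s\psi(n).$$
Letting $s\downarrow a_n(x)$ and using (1), we get $d(x-P_Gx,D)\lesssim\|x\|$. The assertion follows. $\square$

**Theorem 3.4.** *Let $(e_i)$ be a finite or infinite system in a $p$-Banach space which is $WSG(\tau)$ with constant $K$. There is $C=C(K,\tau,p)$ such that*
$$d(x,A)\le\frac C\theta\,\sigma_{|A|}(x)$$
*for all $x\in X$, all $0<\theta\le1$ and all $\theta$-greedy sets $A$ of $x$. In particular, $(e_i)$ is semi-greedy with constant $C$.*

**Proof.** Let $|B|=|A|$, $b\in V_B$ and $z:=x-b$. We must show that $d(x,A)\lesssim\|z\|/\theta$. We may assume that
$$k:=|A\setminus B|=|B\setminus A|\ge1.$$
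Put $t:=\max_{i\notin A}|x_i|$. Since $z$ and $x$ have the same coefficients on $A\setminus B$, we have $a_k(z)\ge\theta t$.

Let $G$ be a greedy set of $z$ of size $k$. The vector $x-(z-P_Gz)=b+P_Gz$ belongs to $V_{B\cup G}$. Let $y$ be its projection onto the coordinates outside $A$. Then $y$ has $2k$ terms and
$$\|y\|_\infty\le t+a_k(z)\le2a_k(z)/\theta.$$
Since $x-(z-P_Gz+y)\in V_A$, Propositions 3.2 and 3.3 and (1) give
$$d(x,A)\lesssim\|z\|+d(P_Gz,A)+d(y,A\setminus B)\lesssim\|z\|+\frac{a_k(z)\psi(k)}{\theta}\lesssim\frac{\|z\|}{\theta}.\qquad\square$$

## 4. Linear functionals

From now on $X$ is a Banach space, so implied constants depend only on $K$ and $\tau$. For $f\in X^*$ define
$$M_n(f):=\sup_{|A|\le n}\sum_{i\in A}|f(e_i)|,\qquad\|f\|_\psi:=\sup_{n\ge1}\frac{M_n(f)}{\psi(n)}.$$
Our aim is to show that $\|h\|_\psi\lesssim\|h\|$ on a subspace of $X^*$ of codimension at most one.

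**Lemma 4.1.** *If $n\le m$, then $\psi(m)/m\lesssim\psi(n)/n$.*

**Proof.** If $n\ge\lfloor N/2\rfloor$, then $\psi(m)=\psi(n)$. Otherwise choose disjoint sets $A$ and $D$ with $|A|=\min(m,\lfloor N/2\rfloor)$ and $|D|=n$. Every vector in $\mathbf 1_A+V_D$ has coefficient $1$ throughout $A$, so $\psi(m)\le d(\mathbf 1_A,D)$. Splitting $A$ into sets of size at most $n$ and using Proposition 3.2, we get $d(\mathbf 1_A,D)\lesssim\lceil m/n\rceil\psi(n)$. $\square$

The next lemma holds for every system in a Banach space. It says that prescribed values can be interpolated by a functional of small norm if some exceptional indices are allowed.

**Lemma 4.2.** *Let $E$ be finite, let $1\le k\le|E|$, and let $(c_i)_{i\in E}$ be scalars. There is $g\in\operatorname{span}\{e_i^*:i\in E\}$ such that*
$$\|g\|\le\frac1{\psi(k)}\sum_{i\in E}|c_i|$$
*and $g(e_i)=c_i$ for all but at most $k-1$ indices $i\in E$.*

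**Proof.** Let $F:=\operatorname{span}\{e_i^*:i\in E\}$, and let $\mathcal B$ be the closed ball of $F$ centred at $0$ with radius $R:=\sum_E|c_i|/\psi(k)$. Choose $g\in\mathcal B$ minimizing $\delta:=\sum_E|c_i-g(e_i)|$. We may assume that $\delta>0$. By separation in $\ell_1(E)$, there are scalars $(\xi_i)_{i\in E}$ with $\max|\xi_i|=1$ and
$$\operatorname{Re}\sum_{i\in E}\xi_i\big(c_i-h(e_i)\big)\ge\delta\qquad(h\in\mathcal B).\tag{5}$$
Taking $h=g$ shows that $|\xi_i|=1$ whenever $g(e_i)\ne c_i$.

Suppose that there are at least $k$ such indices. The space $F$ is the dual of $X/\bigcap_{i\in E}\ker e_i^*$. Hence
$$\max_{h\in\mathcal B}\operatorname{Re}\sum_{i\in E}\xi_ih(e_i)=R\inf\{\|x\|:x_i=\xi_i\text{ for }i\in E\}\ge R\psi(k)=\sum_{i\in E}|c_i|.$$
This contradicts (5). $\square$

**Proposition 4.3.** *If $f\in X^*$ and $E$ is any set of size $m\ge1$, then*
$$M_m(f)\lesssim\psi(m)\|f\|+\sum_{i\in E}|f(e_i)|.$$

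**Proof.** Apply Lemma 4.2 with $k:=\lceil m/2\rceil$ and $c_i:=f(e_i)$. Since $m-(k-1)\ge k$, the functional $f-g$ vanishes on $V_D$ for some $D\subset E$ with $|D|=k$.

Given $A$ with $|A|\le m$, choose $y\in V_{A\setminus E}$ with $\|y\|_\infty\le1$ and $f(y)=\sum_{A\setminus E}|f(e_i)|$. As $g(y)=0$, Proposition 3.2 gives
$$\sum_{i\in A\setminus E}|f(e_i)|=(f-g)(y)\le\|f-g\|\,d(y,D)\lesssim\psi(k)\|f\|+\sum_{i\in E}|f(e_i)|.$$
Adding the terms indexed by $A\cap E$ completes the proof. $\square$

When $N<\infty$, we call $v=\sum_{i=1}^N\varepsilon_ie_i$, with $|\varepsilon_i|=1$, a *maximal signed sum* if its norm is largest among all vectors of this form.

**Proposition 4.4.** *There is $f_0\in X^*$ with $\|f_0\|=1$ such that every $f\in X^*$ can be written as*
$$f=cf_0+h,\qquad|c|\le2\|f\|,\qquad\|h\|_\psi\lesssim\|f\|.$$
*If $N<\infty$ and $v$ is a maximal signed sum, then $\|h\|_\psi\lesssim\|h\|$ for every $h\in X^*$ with $h(v)=0$.*

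**Proof.** Suppose first that $N=\infty$. Proposition 4.3 with $E=\{1\}$ shows that $(e_i)$ is bounded. Fix a free ultrafilter $\mathcal U$ and define $L\in X^{**}$ by $L(f):=\lim_{\mathcal U}f(e_i)$. If $L(h)=0$, then for each $m$ there are sets $E$ of size $m$ for which $\sum_E|h(e_i)|$ is arbitrarily small. So $\|h\|_\psi\lesssim\|h\|$ by Proposition 4.3. If $L=0$, any normalized $f_0$ will do, with $c=0$. Otherwise choose a normalized $f_0$ with $|L(f_0)|\ge\|L\|/2$, and take $c:=L(f)/L(f_0)$.

Now let $N<\infty$, and consider the norm
$$\mu(f):=\frac1N\sum_{i=1}^N|f(e_i)|$$
on $X^*$. In Proposition 4.3, let $E$ index the $m$ smallest numbers $|f(e_i)|$. This gives $M_m(f)\lesssim\psi(m)\|f\|+m\mu(f)$. By Lemma 4.1,
$$\|f\|_\psi\lesssim\|f\|+\frac{N}{\psi(N)}\mu(f).\tag{6}$$
Let $v$ be a maximal signed sum. Choose $f_0$ with $\|f_0\|=1$ and $f_0(v)=\|v\|$. For every $f$ we have $|f(v)|\le N\mu(f)\le\|f\|\|v\|$. In particular, $N\mu(f_0)=\|v\|$.

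Fix $h$ with $\|h\|=1$ and $h(v)=0$. Then $\mu(h)\le\mu(f_0)$. We claim that
$$\mu(h)\lesssim\psi(N)/N.\tag{7}$$
Put $g_1:=f_0/\mu(f_0)$ and $g_2:=h/\mu(h)$, so that $g_1(v)=N$ and $g_2(v)=0$. If $g=ag_1+bg_2$ with $\max(|a|,|b|)=1$, then
$$\mu(g)\ge\max\big(|g(v)|/N,\ |b|-|a|\big)=\max\big(|a|,\ |b|-|a|\big)\ge\frac12,\qquad\|g\|\le\frac2{\mu(h)}.\tag{8}$$

Let $C_0$ be the constant in Proposition 4.3, let $\eta:=1/(16C_0)$, and fix a finite $\eta$-net $Q$ in the closed unit ball of the scalar field. At least $N/2$ indices satisfy $|g_1(e_i)|+|g_2(e_i)|\le4$. For each such $i$, one of the functionals
$$g_2-qg_1,\qquad g_1-qg_2\qquad(q\in Q)$$
has modulus at most $4\eta$ at $e_i$. To see this, approximate by a point of $Q$ the quotient of the smaller of $g_1(e_i),g_2(e_i)$ by the larger; if both vanish, any $q$ works.

Consequently one of these functionals, say $g$, satisfies $|g(e_i)|\le4\eta$ on a nonempty set $E$ of size $m\ge N/(4|Q|)$. By (8) and Proposition 4.3,
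$$\frac m2\le m\mu(g)\le M_m(g)\le C_0\Big(\frac{2\psi(m)}{\mu(h)}+4\eta m\Big)=\frac{2C_0\psi(m)}{\mu(h)}+\frac m4.$$
Thus $\mu(h)\le8C_0\psi(m)/m\le32C_0|Q|\psi(N)/N$, which is (7).

By (6) and (7), $\|h\|_\psi\lesssim\|h\|$ whenever $h(v)=0$. The required decomposition is obtained with $c:=f(v)/\|v\|$. $\square$

## 5. Rank-one perturbations

For $y\in V$ put
$$\|y\|_\Lambda:=\inf\sum_j\psi(n_j)\|y^{(j)}\|_\infty,$$
where the infimum is over all finite decompositions $y=\sum_jy^{(j)}$ in which $y^{(j)}\in V$ has $n_j$ terms. This is a norm of Lorentz type; see [2] for the role of such norms in greedy approximation. Define a seminorm on $X$ by
$$\|x\|_0:=\inf_{y\in V}\big(\|x-y\|+\|y\|_\Lambda\big).$$
Clearly $\|x\|_0\le\|x\|$ and $\|P_Ay\|_\Lambda\le\|y\|_\Lambda$. Also
$$\|y\|_0\le\psi(n)\|y\|_\infty\qquad\text{if }y\in V\text{ has }n\text{ terms}.\tag{9}$$
A linear functional $h$ is dominated by $\|\cdot\|_0$ if and only if $\|h\|\le1$ and $\|h\|_\psi\le1$. By the Hahn–Banach theorem,
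$$\|x\|_0=\max\{|h(x)|:\|h\|\le1,\ \|h\|_\psi\le1\}.\tag{10}$$
Let $f_0$ be given by Proposition 4.4. In the decomposition of that proposition we have $\|h\|\le3\|f\|$, so (10) yields
$$\|x\|\approx\|x\|_0+|f_0(x)|\qquad(x\in X).\tag{11}$$

**Proposition 5.1.** *Let $x\in X$.*

(a) *$a_n(x)\psi(n)\lesssim\|x\|_0$ for $n\le N$.*

(b) *$\|P_Gx\|_0\lesssim\|x\|_0$ for every greedy set $G$ of $x$.*

(c) *$\|x-P_Ax\|_0\lesssim\theta^{-1}\|x-P_Bx\|_0$ if $A$ is $\theta$-greedy for $x$ and $|B|\le|A|$.*

(d) *$\|x\|_0=0$ if and only if all coefficients of $x$ vanish.*

**Proof.** (a) If $y=\sum_jy^{(j)}$ is a decomposition as above, then
$$n\,a_n(y)\le\sum_j\min(n,n_j)\|y^{(j)}\|_\infty.$$
By Lemma 4.1 and monotonicity, $\min(n,n_j)\psi(n)\lesssim n\psi(n_j)$. So $a_n(y)\psi(n)\lesssim\|y\|_\Lambda$. With $k:=\lceil n/2\rceil$ we have $a_n(x)\le a_k(x-y)+a_k(y)$ and $\psi(n)\lesssim\psi(k)$. Now use (1) and take the infimum over $y$.

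(b) Let $n:=|G|\ge1$. We first prove the weaker estimate
$$\|P_Gx\|_0\lesssim\|x\|.\tag{12}$$
If $3n>N$, then (9), Lemma 4.1 and (1) give $\|x-P_Gx\|_0\le\psi(N)a_n(x)\lesssim\|x\|$, and (12) follows.

Otherwise choose $E$ disjoint from $G$ with $|E|=2n$, and let $h$ be as in (10). Apply Lemma 4.2 with $k=n$ and $c_i=h(e_i)$. We obtain $g$ such that $\|g\|\le\psi(2n)/\psi(n)\lesssim1$, $g$ vanishes on $V_G$, and $h-g$ vanishes on $V_D$ for some $D\subset E$ with $|D|\ge n$. By Proposition 3.3,
$$|h(P_Gx)|=|(h-g)(P_Gx)|\lesssim d(P_Gx,D)\lesssim\|x\|.$$
This proves (12).

Now write $x=z+y$ with $y\in V$, and let $F$ be a greedy set of $z$ of size $n$. Then
$$P_Gx=P_Fz+P_{G\setminus F}z+P_{G\cup F}y-P_{F\setminus G}x.$$
We estimate the four terms in $\|\cdot\|_0$. The first is $\lesssim\|z\|$ by (12). The second is at most $\psi(n)a_n(z)\le\|z\|$. The third is at most $\|y\|_\Lambda$. The fourth is at most $\psi(n)a_n(x)\lesssim\|x\|_0$, by (a). Taking the infimum over $y$ gives (b).

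(c) Put $z:=x-P_Bx$, $A':=A\setminus B$ and $k:=|A'|\ge|B\setminus A|$. If $k=0$, then $A=B$ and there is nothing to prove. Otherwise let $t:=\max_{i\notin A}|x_i|$, with $t:=0$ if $A=I$. Then $a_k(z)\ge\theta t$, and $|z_i|\le t$ for $i\notin A'$. For a greedy set $G$ of $z$ of size $k$, we have
$$x-P_Ax=(z-P_Gz)+P_{B\setminus A}x+P_{G\setminus A'}z-P_{A'\setminus G}z.$$
Each of the last three vectors has $k$ terms, all of modulus at most $a_k(z)/\theta$. Apply (9), (a) and (b).

(d) One direction follows from (a). For the other we use the standard proof that quasi-greedy systems are total (see [4, Section 2]). Suppose that all $x_i$ vanish, and let $y\in V$. The support of $y$ is a greedy set of $y-x$, with greedy projection $y$. By (b), $\|y\|_0\lesssim\|y-x\|$. Hence $\|x\|_0\lesssim\|y-x\|$, and the right-hand side can be made arbitrarily small. $\square$

We come to the main result.

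**Theorem 5.2.** *Let $(e_i)$ be a finite or infinite system in a Banach space $X$ which is $WSG(\tau)$ with constant $K$. There are $C=C(K,\tau)$, a vector $u\in X$ with $\|u\|\le C$, and a functional $f\in X^*$ with $\|f\|\le1$, such that the operator $Tx:=x-f(x)u$ has the following properties.*

(a) *$Y:=T(X)$ is closed, and $(Te_i)$ is an almost greedy Markushevich basis of $Y$ with constant $C$.*

(b) *If $(e_i)$ is total, in particular if it is finite, then $T$ is an automorphism of $X$. Otherwise $T$ is a projection onto a hyperplane.*

**Proof.** Let $\rho$ be the least constant such that $|f_0(x)|\le\rho\|x\|_0$ on $X$, with $\rho:=\infty$ if there is none. Since $\|f_0\|=1$, we have $\rho\ge1$. We claim that there is $u\in X$ with
$$f_0(u)=1,\qquad\|u\|_0\le2/\rho,\tag{13}$$
where $1/\infty:=0$. This is clear if $\rho<\infty$. If $\rho=\infty$, choose $u^{(k)}$ with $f_0(u^{(k)})=1$ and $\|u^{(k)}\|_0\to0$. By (11) this is a Cauchy sequence in $X$, and its limit satisfies (13). In either case $\|u\|\lesssim1$ by (11).

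Put $f:=(1-1/\rho)f_0$. Then $f_0(Tx)=f_0(x)/\rho$. Together with (13), this gives
$$|f_0(Tx)|\le\|x\|_0,\qquad\|x-Tx\|_0\le2|f_0(Tx)|.$$
By (11), it follows that $\|Tx\|\lesssim\|x\|_0$. Conversely, $\|x\|_0\le\|Tx\|_0+2|f_0(Tx)|\le3\|Tx\|$. Thus
$$\|Tx\|\approx\|x\|_0\qquad(x\in X).\tag{14}$$

If $\rho<\infty$, then $T$ has inverse $y\mapsto y+(\rho-1)f_0(y)u$. So $\|\cdot\|_0$ is a norm, and $(e_i)$ is total by Proposition 5.1(d). If $\rho=\infty$, then $T$ is a projection onto $\ker f_0$. In this case $u$ is a nonzero vector whose coefficients all vanish, so $(e_i)$ is not total. This proves (b) and shows that $Y$ is closed.

The vectors $Te_i$ have dense span in $Y$. By (14) and Proposition 5.1(a), the maps $Tx\mapsto x_i$ are well-defined, uniformly bounded functionals on $Y$. They are biorthogonal to $(Te_i)$, and they are total by Proposition 5.1(d). So the coefficients of $Tx$ in the new basis are the coefficients of $x$ in the old one. The almost greedy inequality now follows from (14) and Proposition 5.1(c). $\square$

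Since automorphisms preserve almost greediness, Theorem 5.2 contains the theorem of [4] that weak semi-greedy Markushevich bases are almost greedy. For finite systems the exceptional direction can be named, and thresholding needs only one scalar correction.

**Corollary 5.3.** *Let $(e_i)_{i=1}^N$ be a finite $WSG(\tau)$ system with constant $K$ in a normed space, and let $v$ be a maximal signed sum. For every $x$ and every $\theta$-greedy set $A$ of $x$,*
$$\min_c\|x-P_Ax-cv\|\le\frac{C(K,\tau)}{\theta}\,\tilde\sigma_{|A|}(x).$$

**Proof.** By Proposition 4.4 and (10),
$$\min_c\|z-cv\|=\max\{|h(z)|:\|h\|\le1,\ h(v)=0\}\lesssim\|z\|_0.$$
Take $z=x-P_Ax$ and apply Proposition 5.1(c). $\square$

Next we identify the functionals which can occur in (11). Given a norm $\|\cdot\|_0$ and a linear functional $f_0$ on $V$, put, for finite $A$,
$$\nu(A):=\sup\{|f_0(y)|:y\in V_A,\ \|y\|_0\le1\}.$$
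We use one known result. An almost greedy Markushevich basis of a Banach space is semi-greedy, with a constant depending only on its almost greedy constant. This is [8, Theorem 3.2]; see also [5, Theorem 1.10], [10, Theorem 7.1] and [4, Section 4].

**Theorem 5.4.** *For a finite or infinite system $(e_i)$ in a Banach space, the following are equivalent.*

(i) *$(e_i)$ is $WSG(\tau)$ for some $0<\tau\le1$.*

(ii) *$(e_i)$ is semi-greedy.*

(iii) *There are a norm $\|\cdot\|_0$ on $V$, a linear functional $f_0$ on $V$ and a constant $C$ such that $(e_i)$ is an almost greedy Markushevich basis of the completion of $(V,\|\cdot\|_0)$ with constant $C$,*
$$C^{-1}\|x\|\le\|x\|_0+|f_0(x)|\le C\|x\|\qquad(x\in V),$$
*and*
$$\nu(B)\le C\big(1+\nu(A)\big)\qquad\text{whenever }|A|=|B|.\tag{15}$$

*The constant in (iii) can be bounded in terms of $\tau$ and the constant in (i). The constant in (ii) can be bounded in terms of the constant in (iii). Neither bound depends on $N$.*

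**Proof.** The implication (ii) $\Rightarrow$ (i) is trivial.

(i) $\Rightarrow$ (iii). Take $\|\cdot\|_0$ and $f_0$ as constructed above. By (11), (14) and Theorem 5.2, only (15) remains to be proved. Let $|A|=|B|=n\ge1$ and $0\ne y\in V_B$. We show that
$$d(y,A)\lesssim\|y\|_0.\tag{16}$$
Write $y=z+\sum_jw^{(j)}$, where $w^{(j)}\in V$ has $n_j$ terms and
$$\|z\|+\sum_j\psi(n_j)\|w^{(j)}\|_\infty\le2\|y\|_0.$$
Let $G$ be a greedy set of $z$ of size $n$, and put $E:=B\cup G$. Then
$$y=P_Ey=P_Gz+P_{B\setminus G}z+\sum_jP_Ew^{(j)}.$$
By Propositions 3.2 and 3.3 and (1), the first two vectors are at distance $\lesssim\|z\|$ from $V_A$. The vector $P_Ew^{(j)}$ has $2\min(n_j,n)$ terms. Applying Proposition 3.2 to a subset of $A$ of size $\min(n_j,n)$ gives
$$d(P_Ew^{(j)},A)\lesssim\psi(n_j)\|w^{(j)}\|_\infty.$$
Summing proves (16).

Choose $a\in V_A$ with $\|y-a\|\lesssim\|y\|_0$. Then $\|a\|_0\lesssim\|y\|_0$, and so
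$$|f_0(y)|\le\|y-a\|+\nu(A)\|a\|_0\lesssim\big(1+\nu(A)\big)\|y\|_0.$$
This is (15).

(iii) $\Rightarrow$ (ii). In this part, implied constants depend only on $C$. Let $A$ be a greedy set of size $n\ge1$ for $x\in V$. Let $b\in V$ have $n$ terms, and put $z:=x-b$. By the result quoted above, there is $a\in V_A$ with $\|x-a\|_0\lesssim\|z\|_0$. Hence $y:=b-a$ has $2n$ terms and $\|y\|_0\lesssim\|z\|_0$.

Split $y$ into a greedy projection of order $n$ and the remainder. Both parts have $n$ terms. Both have $\|\cdot\|_0$-norm $\lesssim\|y\|_0$, by almost greediness. So (15) gives
$$|f_0(y)|\lesssim\big(1+\nu(A)\big)\|z\|_0.$$
If $\nu(A)\le1$, put $w:=0$. Otherwise choose $w\in V_A$ with $f_0(w)=f_0(y)$ and $\|w\|_0=|f_0(y)|/\nu(A)$. In both cases
$$\|y-w\|_0+|f_0(y-w)|\lesssim\|z\|_0\lesssim\|z\|.$$
Since $x-(a+w)=z+(y-w)$, we conclude that $d(x,A)\lesssim\|z\|$.

Finally, any $x\in X$ with greedy set $A$ is a limit of vectors of $V$ for which $A$ is greedy: approximate $x$ by a vector of $V$ and slightly increase the moduli of its coefficients on $A$. Both $d(\cdot,A)$ and $\sigma_n$ are continuous, so the estimate holds on $X$. $\square$

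**Remark 5.5.** For $p<1$, condition (i) does not imply (iii), even if $\|\cdot\|_0$ is allowed to be a quasi-norm. Consider the semi-greedy Markushevich basis of [6], which is not almost greedy, and suppose that it satisfied (iii). Then $f_0$ would be unbounded for $\|\cdot\|_0$, since otherwise the two quasi-norms would be equivalent. The argument for (13) would then produce a nonzero vector with vanishing coefficients, contradicting totality.

## 6. The almost greedy constant

Let $\Gamma\in[1,\infty]$ be the least almost greedy constant of $(e_i)$ itself. Put
$$\varphi(n):=\sup\{\|y\|:y\in V\text{ has }n\text{ terms},\ \|y\|_\infty\le1\}=\sup_{\|f\|\le1}M_n(f).$$
Proposition 4.3 shows that $\varphi(n)$ can be estimated by testing on a single set. Namely, if $|E|=n$, then
$$\varphi(n)\lesssim\psi(n)+\max\{\|y\|:y\in V_E,\ \|y\|_\infty\le1\}.\tag{17}$$

**Theorem 6.1.** *Let $(e_i)$ be a finite or infinite system in a Banach space which is $WSG(\tau)$ with constant $K$. Then, with constants depending only on $K$ and $\tau$,*
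$$\Gamma\approx\gamma:=\sup_n\frac{\varphi(n)}{\psi(n)}.$$

**Proof.** We have $\gamma\ge1$ and $\|f\|_\psi\le\gamma\|f\|$ for all $f\in X^*$. If $\gamma<\infty$, then (10) gives $\|x\|_0\le\|x\|\le\gamma\|x\|_0$. So $\Gamma\lesssim\gamma$ by Proposition 5.1(c).

Conversely, suppose that $\Gamma<\infty$. Choose $x$ with $a_1(x)=1$ and $\|x\|\le2\psi(1)$. Its first greedy projection shows that $\|e_i\|\le2(1+\Gamma)\psi(1)$ for some $i$. Hence $\varphi(1)\lesssim\Gamma\psi(1)$ by (17).

Next let $n\le N/3$. Take $r$ and $S$ from Lemma 3.1, a greedy set $G$ of $r$ of size $n$, and a set $E$ of size $n$ disjoint from $S$. If $y\in V_E$ and $\|y\|_\infty\le1$, then $G$ is also greedy for $r+y$. Therefore
$$\|r-P_Gr+y\|\le\Gamma\|(r+y)-P_E(r+y)\|=\Gamma\|r\|,\qquad\|r-P_Gr\|\le\Gamma\|r\|.$$
So $\|y\|\le2\Gamma\|r\|$, and (17) gives $\varphi(n)\lesssim\Gamma\psi(n)$.

If $N<\infty$, the remaining values of $n$ are covered by $\varphi(n)\le5\varphi(n_0)$, where $n_0:=\max(1,\lfloor N/3\rfloor)$. $\square$

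**Corollary 6.2.** *Let $(e_i)$ be as in Theorem 6.1, and let $M\ge1$. Suppose that for each integer $1\le n\le N/2$ there are disjoint sets $E$ and $D$ of size $n$ such that*
$$\|y\|\le M\,d(y,D)\qquad(y\in V_E).\tag{18}$$
*Then $\Gamma\le C(K,\tau)M$. In particular, if $(e_i)$ is a finite basis or a Schauder basis with basis constant $\beta$, then*
$$\Gamma\le C(K,\tau)\,\beta.$$

**Proof.** By (18), Proposition 3.2 and (17), we have $\varphi(n)\lesssim M\psi(n)$ for $n\le N/2$. If $N<\infty$, then $\varphi(n)\le3\varphi(\lfloor N/2\rfloor)$ for all $n$. Now apply Theorem 6.1. For the last assertion take $E=\{1,\dots,n\}$ and $D=\{n+1,\dots,2n\}$. $\square$

For a finite system, (18) need only be checked for one pair of sets of size $\lfloor N/2\rfloor$, since it passes to subsets. For an infinite system, it holds whenever $M$ exceeds the finite dimensional separation constant of [4, Definition 3.1]. The dependence on that constant is therefore linear as well.

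We finish with a Euclidean version of the examples obtained by adding a fixed vector to each member of a basis (compare [4] and [3, Proposition 4.2]).

**Example 6.3.** Let $N=2n$ and $\lambda\ge N^{-1/2}$. Let $(e_i)$ be the unit vectors in the Euclidean space with norm
$$\|x\|^2:=\sum_{i=1}^N|x_i|^2+\lambda^2\Big|\sum_{i=1}^Nx_i\Big|^2.$$
Take for $\|\cdot\|_0$ the $\ell_2$ norm, and let $f_0:=\lambda\sum_ie_i^*$. Then $\nu(A)=\lambda|A|^{1/2}$. By Theorem 5.4, the semi-greedy constant is bounded independently of $N$ and $\lambda$.

The set $A:=\{1,\dots,n\}$ is greedy for $x:=\mathbf 1_A-\mathbf 1_{I\setminus A}$. We have $\|x\|=\sqrt N$ and $\|x-P_Ax\|=\|P_Ax\|\ge\lambda n$. Since $\|\cdot\|_0\le\|\cdot\|\le(1+\lambda^2N)^{1/2}\|\cdot\|_0$, it follows that
$$\Gamma\ge\frac{\lambda\sqrt N}{2},\qquad\frac{\lambda\sqrt N}{2}\le\beta\le\sqrt2\,\lambda\sqrt N.$$
Thus the perturbation in Theorem 5.2 cannot be omitted, even in Euclidean spaces, and the bound in Corollary 6.2 has the optimal order in $\beta$.
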